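# Guaranteed Revenue in Stackelberg Femtocell Pricing under Arbitrary Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Macrocell Base Station (MBS) charges Femtocell Users (FUs) linear prices for their interference. When the femtocells interfere strongly, the FUs may have several equilibria or may never settle, so the Stackelberg revenue is only a best case. For a single-channel network with arbitrary gains, we determine exactly the long-run revenue that fixed prices can guarantee when the FUs best-respond to interference estimates that are correct on time average. It is the value of a single-level program in which each demand curve is replaced by its convex envelope. For Shannon-rate FUs with continuous powers, linear energy costs and non-binding power caps, nothing is lost: some price vector guarantees the whole Stackelberg revenue, has a unique equilibrium, and makes gradient learning converge globally. With binding caps or discrete powers, these FUs still yield one half of the Stackelberg revenue. So do on–off energy-efficient FUs, for which one half is tight. For energy-efficient FUs with continuous powers, the worst-case loss factor is $\Theta(\log^*\Gamma)$, where $\Gamma$ bounds the signal-to-noise ratio at the circuit power.

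## I. Introduction

Femtocells reuse the band of the macrocell and are installed without planning. Pricing controls them with little signaling: the MBS posts a price for each FU, and each FU adapts its power to the interference seen at its own Femto Access Point (FAP).

The Stackelberg solution of this interaction presumes that the FUs arrive at the equilibrium the MBS intends. Under weak interference this is justified. In a dense deployment it is not, since two FUs can already have three equilibria and best-response updates can cycle. We ask how much of the Stackelberg revenue the MBS can count on when neither uniqueness nor convergence is assumed.

### A. Related Work

Wang, Kwasinski and Han [1] study this pricing problem for energy-efficient FUs with continuous or discrete powers. They assume small interference between femtocells. Their uniqueness and convergence arguments for continuous powers also require each SINR to be at least the ratio of circuit power to transmit power. Proposition 2 below shows that this requirement fails for every active FU at a revenue-optimal pure equilibrium.

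Other treatments also exclude strong coupling. Kang, Zhang and Motani [2] solve a rate-based model with isolated femtocells and give bounds for dense ones. Su and van der Schaar [3] restrict attention to channels with a unique follower equilibrium. Standard uniqueness conditions for water-filling limit the cross gains [4], and monopoly pricing with network externalities is analyzed under a similar restriction [5]. Without uniqueness, securing the desired outcome can be costly to the leader [6], and pessimistic Stackelberg problems with several followers are hard in general [7].

The closest results that allow strong coupling concern truncated linear best responses on symmetric networks. Bramoullé, Kranton and D'Amours [8] describe the equilibria and their stability through a potential function. Pandit and Kulkarni [9] show that, for unit gains on an undirected graph, the largest weighted equilibrium is attained on an independent set. This is essentially a special case of our Theorem 2(i). We need no symmetry, linearity of responses or potential.

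Three tools are borrowed. Moving along a line until a support shrinks is familiar from Motzkin and Straus [10]. Envelopes over beliefs with a given mean are used in Bayesian persuasion [11]. The passage from variational stability to convergence, and to uniqueness of correlated equilibrium, follows [12] and [13].

### B. Guaranteed Revenue under Self-Learning

Theorem 1 gives the guaranteed revenue exactly, for arbitrary gains and for continuous or discrete powers. Its proof rests on a reflection. If the FUs can fall short of a plan, reflecting their average behavior through that plan produces a better plan that serves fewer FUs.

Theorem 2 applies the reflection to pure equilibria at fixed prices. With single-valued convex best responses, excluding some FUs leaves a unique pure equilibrium that earns at least as much as the best original one. Among responses that start positive and vanish under heavy interference, only convex ones have this property in every network.

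Theorems 3–5 compare the guaranteed revenue with the Stackelberg revenue:

| FU utility | Power set | Guaranteed fraction |
|---|---|---|
| Rate minus linear energy cost | Continuous, cap never binding | $1$ |
| Rate minus linear energy cost | Capped or discrete | at least $1/2$ |
| Energy efficiency | On–off | $1/2$ in the worst case |
| Energy efficiency | Continuous | $\Theta(1/\log^*\Gamma)$ in the worst case |

As in [1], the MBS maximizes revenue without a hard limit on cross-tier interference.

## II. Problem Formulation

### A. Network Model

There are $K$ FU–FAP pairs on one channel, and index $0$ denotes the macrocell pair. The gain from transmitter $j$ to receiver $k$ is $h_{j,k}\ge0$, with $h_{k,k},h_{k,0}>0$. The macrocell user has fixed power $p_0$, and the noise at FAP $k$ is $N_k>0$. The normalized noise, the normalized co-tier interference and the SINR are

$$n_k=\frac{N_k+h_{0,k}p_0}{h_{k,k}},\qquad J_k(\mathbf p)=\sum_{j\ne 0,k}\frac{h_{j,k}}{h_{k,k}}p_j,\qquad \gamma_k=\frac{p_k}{n_k+J_k(\mathbf p)}.$$

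FU $k$ chooses $p_k\in\mathcal P_k$, which is either $[0,p_k^{\max}]$ or a finite subset of it containing $0$. We write $\mathcal P=\prod_k\mathcal P_k$. An interference price $\lambda_k\ge0$ amounts to a power price $c_k=\lambda_kh_{k,0}$. The FU receives $\psi_k(p_k,J_k(\mathbf p))-c_kp_k$, and the MBS receives $\mathbf c\cdot\mathbf p$.

The *marginal value* $m_k(p,J)$ is $\partial\psi_k/\partial p$ for continuous powers. For discrete powers it is the difference quotient of $\psi_k$ between $p$ and the next lower level, with $m_k(0,J)=0$. We assume that $\psi_k$ and $m_k$ are bounded and continuous on $\mathcal P_k\times[0,\infty)$. The main examples are rate with an energy cost $e_k\ge0$, and the energy efficiency of [1] with circuit power $p_a>0$:

$$\psi_k=W_k\log(1+\gamma_k)-e_kp_k,\tag{R}$$

$$\psi_k=\frac{W_k\log(1+\gamma_k)}{p_k+p_a}.\tag{E}$$

Here $W_k>0$, and logarithms are natural.

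A price above $\sup m_k$ silences FU $k$. We therefore write a pricing decision as an *offer* $(\mathbf c,S)$, in which the FUs outside the *admission set* $S$ are priced out.

**Definition 1 (Stackelberg revenue).** $R_{\rm SE}$ is the supremum of expected revenue over all offers and all their pure or mixed Nash equilibria (NEs).

### B. Learning Model

A *belief* is a probability distribution, with finite mean, of the interference $J\in[0,\infty)$.

**Definition 2 (Guaranteed revenue).** A sequence $\mathbf p^1,\mathbf p^2,\ldots$ in $\mathcal P$, vanishing outside $S$, is an *unbiased play* of $(\mathbf c,S)$ if the following holds for each $k\in S$. Every $p_k^t$ maximizes the expected payoff under some belief, and the means $\hat J_k^t$ of these beliefs satisfy

$$\frac1T\sum_{t\le T}\bigl(\hat J_k^t-J_k(\mathbf p^t)\bigr)\to0.\tag{1}$$

Let $G(\mathbf c,S)$ be the infimum of $\liminf_T\frac1T\sum_{t\le T}\mathbf c\cdot\mathbf p^t$ over unbiased plays. The *guaranteed revenue* is $R_{\rm G}=\sup_{\mathbf c,S}G(\mathbf c,S)$.

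Neither the powers nor their averages need converge.

**Proposition 1.** The following are almost surely unbiased plays.

(i) Independent samples from a pure, mixed or correlated equilibrium.

(ii) Best responses to the estimates $\hat J_k^{t+1}=\hat J_k^t+\xi_k^t(M_k^t-\hat J_k^t)$, from any fixed initial estimates. Here the measurement $M_k^t\ge0$ has conditional mean $J_k(\mathbf p^t)$ and bounded conditional variance. The step $\xi_k^t\in[0,1]$ has mean $\rho_k>0$ and is independent of the past and of $M_k^t$.

*Proof.* See Appendix A.

Part (ii) includes simultaneous best response, exponential smoothing, and the asynchronous updating of [1] with Bernoulli clocks. It also covers cross gains that fade independently from slot to slot with finite variance. In that case $h_{j,k}$ is the mean gain.

## III. Stackelberg Game Analysis

### A. The Guaranteed Revenue of the MBS

We begin with the reflection. Let $\mathcal B=\prod_k[0,p_k^{\max}]$, and let $f:\mathbb R_+^K\to\mathcal B$ be continuous with convex components. Define

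$$\begin{aligned}
Z&=\{\mathbf z\ge0:\ \mathbf z\le f(\mathbf z)\},\\
C_S&=\{\mathbf q\in\mathcal B:\ q_k\ge f_k(\mathbf q)\text{ on }S,\ q_k=0\text{ off }S\},\\
E_S&=\{\mathbf q\in\mathcal B:\ q_k= f_k(\mathbf q)\text{ on }S,\ q_k=0\text{ off }S\}.
\end{aligned}$$

These sets are compact, $C_S$ is convex, and $E_S\subset Z\cap C_S$. By Brouwer's theorem, $E_S$ is nonempty.

**Lemma 1 (Reflection).**

(i) Let $\mathbf z\in Z$ have support $S$, and let $\mathbf q\in C_S\setminus\{\mathbf z\}$. There is a largest $\theta>0$ with $\mathbf z+\theta(\mathbf z-\mathbf q)\ge0$. This vector lies in $Z$ and has strictly smaller support than $\mathbf z$.

(ii) Among the maximizers of $\mathbf c\cdot\mathbf z$ on $Z$, let $\mathbf z^*$ have minimal support $S$. Then $\mathbf c\cdot\mathbf q>\mathbf c\cdot\mathbf z^*$ for every $\mathbf q\in C_S\setminus\{\mathbf z^*\}$, and $E_S=\{\mathbf z^*\}$.

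*Proof.* (i) The vector $\mathbf z^\theta=\mathbf z+\theta(\mathbf z-\mathbf q)$ vanishes off $S$ and is nonnegative for small $\theta>0$. We have $\mathbf z=(\mathbf z^\theta+\theta\mathbf q)/(1+\theta)$. Whenever $\mathbf z^\theta\ge0$, convexity therefore gives, for $k\in S$,

$$f_k(\mathbf z^\theta)\ge(1+\theta)f_k(\mathbf z)-\theta f_k(\mathbf q)\ge(1+\theta)z_k-\theta q_k=z_k^\theta .$$

So the ray stays in $Z$ as long as it is nonnegative. Since $Z$ is bounded, the ray leaves the orthant, and at its last nonnegative point a coordinate in $S$ is zero.

(ii) If $\mathbf q\in C_S\setminus\{\mathbf z^*\}$ had $\mathbf c\cdot\mathbf q\le\mathbf c\cdot\mathbf z^*$, part (i) would give a maximizer with smaller support. Every point of the nonempty set $E_S$ lies in $Z\cap C_S$, so it equals $\mathbf z^*$. ∎

Now fix the prices. Let $b_k(J)$ be the infimum of the best responses of FU $k$ to beliefs with mean $J$. Its *safe demand* $d_k$ is the supremum of the affine functions lying below $b_k$ on $[0,\infty)$. This function depends only on the FU's own utility, power set and price. It is convex and continuous, with $0\le d_k\le b_k$. Being bounded and convex on a half-line, it is nonincreasing.

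A *plan* is an element of

$$Z(\mathbf c)=\{\mathbf z\ge0:\ z_k\le d_k(J_k(\mathbf z))\ \text{for all }k\}.$$

This is the set $Z$ for $f_k=d_k\circ J_k$. Unless stated otherwise, $C_S$ and $E_S$ refer to the same $f$.

**Theorem 1.** For every network and every price vector $\mathbf c\ge0$,

$$\max_S G(\mathbf c,S)=\max_{\mathbf z\in Z(\mathbf c)}\mathbf c\cdot\mathbf z .\tag{2}$$

Hence $R_{\rm G}=\sup\{\mathbf c\cdot\mathbf z:\mathbf c\ge0,\ \mathbf z\in Z(\mathbf c)\}$. From any plan $\mathbf z$, Algorithm 1 solves at most $K$ convex programs and returns a set $S$ with $G(\mathbf c,S)\ge\mathbf c\cdot\mathbf z$.

*Proof.* See Appendix B.

> **Algorithm 1: Admission by reflection**
>
> **Input:** prices $\mathbf c$ and a plan $\mathbf z\in Z(\mathbf c)$.
>
> 1. Let $S$ be the support of $\mathbf z$, and find $\mathbf q$ minimizing $\mathbf c\cdot\mathbf q$ on $C_S$.
> 2. If $\mathbf c\cdot\mathbf q\ge\mathbf c\cdot\mathbf z$, return $S$.
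> 3. Replace $\mathbf z$ by the last nonnegative point of the ray $\mathbf z+\theta(\mathbf z-\mathbf q)$, and go to step 1.

The right side of (2) involves no learning dynamics and no minimum over equilibria. Finding the best plan is still a nonconvex problem. However, any plan, including one found by a heuristic, becomes a guarantee with no loss of revenue.

### B. Uniqueness of the Follower Equilibrium

In this subsection the prices are fixed, and each FU has a unique best response $\beta_k(J)$ to every known interference $J$. By the maximum theorem, $\beta_k$ is continuous. Let $V$ be the largest revenue of a pure NE when all FUs are admitted.

**Theorem 2.**

(i) If every $\beta_k$ is convex, some admission set has exactly one pure NE, and its revenue is at least $V$.

(ii) Suppose an FU facing a positive price has a nonconvex response $\beta$, with $\beta(0)>0$ and $\beta(J)=0$ for large $J$. Then there is a network of four FUs, with payoffs that are positive multiples of this FU's payoff, in which every admission set has a pure NE earning less than $V$.

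(iii) If every $\beta_k$ is nonincreasing, there is an admission set all of whose pure NEs earn at least $V/2$. The constant is optimal.

*Proof.* See Appendix C.

### C. Rate Utility with Continuous Strategies

All comparisons with the Stackelberg revenue use the following bound.

**Lemma 2.** $\displaystyle R_{\rm G}\le R_{\rm SE}\le U:=\max_{\mathbf p\in\mathcal P}\sum_kp_k\,m_k(p_k,J_k(\mathbf p))^+$.

*Proof.* Every offer has a mixed NE, because the power sets are compact and the payoffs are continuous [14]. Proposition 1(i) then gives the first inequality. In a mixed NE no FU gains by lowering a positive power, so $c_kp_k\le p_k\mathbb E[m_k(p_k,J_k(\mathbf p))\mid p_k]$ almost surely. Taking expectations and summing gives the second. ∎

**Theorem 3.** Let every FU have utility (R) with $e_k>0$ and $\mathcal P_k=[0,p_k^{\max}]$, where $p_k^{\max}\ge W_k/e_k$. For arbitrary gains there is an offer $(\mathbf c,S)$ with the following properties.

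(i) $G(\mathbf c,S)=R_{\rm SE}$.

(ii) The offer has exactly one correlated equilibrium, which is a pure NE $\mathbf p^*$.

(iii) Let $\alpha_t>0$, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$, and let $\Pi$ denote projection. From any initial powers of the admitted FUs, the updates

$$p_k^{t+1}=\Pi_{\mathcal P_k}\!\left[p_k^t+\alpha_t\bigl(m_k(p_k^t,J_k(\mathbf p^t))-c_k\bigr)\right],\qquad k\in S,$$

converge to $\mathbf p^*$.

*Proof.* See Appendix D.

The only measurement needed in (iii) is the total power received at the FU's own FAP.

*Remark 1.* The admitted FUs need not be weakly coupled. Take $K$ identical FUs with $W/n>e$ and all normalized cross gains equal to $a\in(0,1)$. By Appendix D, $\mathbf p^*$ maximizes $\sum_k Wp_k/(n+aP+(1-a)p_k)-eP$, where $P=\sum_kp_k$. For fixed $P$ this function is symmetric and strictly concave, so all $K$ FUs are served. Their cross-gain matrix has spectral radius $(K-1)a$.

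### D. Capped and Discrete Strategies

Caps and quantization make the demand nonconvex. The next lemma bounds the resulting loss.

**Lemma 3.** Let $\mathbf y\ge0$. Suppose that for each $k$ with $y_k>0$ there is a positive $\bar J_k\ge J_k(\mathbf y)$ such that $b_k\ge y_k$ on $[0,\bar J_k]$. Then $R_{\rm G}\ge\mathbf c\cdot\mathbf y/2$.

*Proof.* The affine function $y_k(1-J/\bar J_k)$ lies below $b_k$, so $d_k(J_k(\mathbf y/2))\ge y_k/2$. Thus $\mathbf y/2$ is a plan, and Theorem 1 applies. ∎

**Theorem 4.** Suppose each $m_k(p,J)$ is nonincreasing in $p>0$, and is nonincreasing and convex in $J$. Then $R_{\rm G}\ge R_{\rm SE}/2$. This covers (R) with any cap or finite power set, and (E) with on–off powers. The constant is optimal for (E) with on–off powers.

*Proof.* Let $\mathbf p$ attain $U$, and set $c_k=(1-\varepsilon)m_k(p_k,J_k(\mathbf p))^+$ with $0<\varepsilon<1$. Put $y_k=p_k$ if $c_k>0$, and $y_k=0$ otherwise. If $y_k>0$, continuity gives $\bar J_k>J_k(\mathbf p)$ with $m_k(y_k,\bar J_k)>c_k$.

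Consider a belief with mean at most $\bar J_k$. By Jensen's inequality and monotonicity, the expected marginal value exceeds $c_k$ at every positive power up to $y_k$. Hence $b_k\ge y_k$ on $[0,\bar J_k]$. Lemma 3 gives $R_{\rm G}\ge(1-\varepsilon)U/2$, and we let $\varepsilon\to0$.

For (R), $m_k$ is $W_k/(p+n_k+J)-e_k$, or the average of this expression between adjacent levels. For (E) with powers $\{0,\bar p\}$, $m_k(\bar p,J)$ is a positive multiple of $\log(1+\bar p/(n_k+J))$. The hypotheses hold in both cases. Optimality is proved in Section IV-A. ∎

### E. Energy Efficiency with Continuous Strategies

Choose the unit of power so that $p_a=1$, and write $I=n_k+J$. Differentiating (E) gives

$$m_k(p,J)=\frac{W_k\,\eta(p,I)}{(p+I)(1+p)^2},\qquad \eta(p,I)=1-\int_0^p\log(1+s/I)\,ds.\tag{3}$$

Thus $m_k$ decreases strictly in $p$ until it reaches zero, and is negative afterwards. The best response is therefore unique, and for $0<p\le p_k^{\max}$,

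$$p\le\beta_k(J)\iff m_k(p,J)\ge c_k.\tag{4}$$

We first show that the supermodular region used in [1] never contains an optimum.

**Proposition 2.** Under (E) with continuous powers, a pure NE in which some active FU has $\gamma_k\ge p_a/p_k$ does not attain $R_{\rm SE}$.

*Proof.* See Appendix E.

Theorem 4 does not apply either, because an energy-efficient FU lowers its power both when its channel is very poor and when it is very clean. The loss is nevertheless almost independent of the channel. Let $a_0=1$ and $a_{i+1}=e^{a_i}$, and let $\log^*\Gamma$ be the least $\ell\ge1$ with $a_\ell\ge\Gamma$. In particular, $\log^*\Gamma\le3$ for $\Gamma$ up to 65 dB.

**Theorem 5.** Let every FU have utility (E), continuous powers with any cap, and $p_a/n_k\le\Gamma$. For arbitrary cross gains and any $K$,

$$R_{\rm G}\ge\frac{R_{\rm SE}}{10\log^*\Gamma}.$$

Conversely, for each $K\ge3$ there is such a network with $\Gamma=a_{3K}$ and $R_{\rm G}\le30R_{\rm SE}/\log^*\Gamma$.

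*Proof.* See Appendix F for the guarantee and Section IV-B for the converse.

## IV. Worst-Case Networks

This section proves the optimality claims of Theorems 4 and 5 by bounding the right side of (2). The bounds concern unbiased plays, which include fluctuating estimates. They are not claimed for the worst NE alone.

### A. Analysis of the Discrete Game

Take $K\ge5$ FUs with utility (E), powers $\{0,1\}$, $p_a=1$, $W_k=2$, $n_k=K$ and $J_k=\sum_{j\ne k}p_j$. At the common price $\log(1+1/(2K-1))\ge1/(2K)$, it is an NE for all FUs to transmit. Hence $R_{\rm SE}\ge1/2$.

Now let $\mathbf c$ be arbitrary, let $\mathbf z\in Z(\mathbf c)$, and put $P=\sum_kz_k$. Consider an FU with $c_kz_k>0$, and let $J^0=1/c_k-K$. This FU is silent at every known interference $J\ge J^0$. So $J^0>0$, and convexity gives $d_k(J)\le(1-J/J^0)^+$. It follows that

$$c_k<1/K,\qquad c_k\bigl(K(1-z_k)+J_k(\mathbf z)\bigr)\le1-z_k .$$

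If $P\le K/4$, the first inequality gives $\mathbf c\cdot\mathbf z\le1/4$. Otherwise $J_k(\mathbf z)\ge P-1\ge(1-4/K)P$, and the second gives

$$(1-4/K)\,\mathbf c\cdot\mathbf z\le\sum_kg(z_k),\qquad g(z)=\frac{z(1-z)}{K(1-z)+P}.$$

With $u=K(1-z)+P$ we have $K^2g=K+2P-u-P(K+P)/u$, so $g$ is concave. Thus

$$\sum_kg(z_k)\le Kg(P/K)=\frac PK\Bigl(1-\frac PK\Bigr)\le\frac14.$$

Therefore $R_{\rm G}/R_{\rm SE}\le1/(2-8/K)$, which tends to $1/2$.

### B. Analysis of the Continuous Game

Take $K\ge3$ FUs with utility (E), $W_k=p_a=p_k^{\max}=1$ and $J_k=\frac1K\sum_{j\ne k}p_j$. Define decreasing noise levels by

$$n_1=\frac1{4K},\qquad \delta_k=\frac{n_k}{K^3},\qquad n_{k+1}=\delta_ke^{-2/\delta_k}.$$

For $u=1/n_k\ge4K$ we have $1/n_{k+1}\le\exp(3K^3u)\le\exp(u^4)\le\exp(e^u)$. Since $4K\le a_K$, every $1/n_k$ is at most $a_{3K}$.

At the profile $p_k=1/4$ we have $1\le\gamma_k\le3/2$ and $\eta\ge3/4$. By (3), $p_km_k\ge\frac12\cdot\frac34\cdot\frac{16}{25}>\frac15$. This profile is an NE at the prices $c_k=m_k$, so $R_{\rm SE}\ge K/5$.

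Now let $\mathbf c$ be arbitrary and $\mathbf z\in Z(\mathbf c)$. Since $z_k\le\beta_k(J_k(\mathbf z))$, equations (3) and (4) give

$$c_kz_k\le\frac{z_k}{z_k+n_k+J_k(\mathbf z)}.\tag{5}$$

Also $z_k\le d_k(0)\le\beta_k(0)$, so $\eta(z_k,n_k)\ge0$. By concavity of the logarithm this implies $\frac{z_k}2\log(1+z_k/n_k)\le1$. Hence $z_k\le\delta_{k-1}$ for $k\ge2$.

By (5), an FU with $z_k<n_k/K$ pays at most $1/K$. Let $j$ be the first index with $z_j\ge n_j/K$, if there is one. FU $j$ pays at most $1$. Each FU $k>j$ has $z_k\le n_j/K^3$ and $J_k(\mathbf z)\ge n_j/K^2$, so it pays at most $1/K$. Consequently

$$R_{\rm G}\le2\le\frac{10R_{\rm SE}}K=\frac{30R_{\rm SE}}{\log^*a_{3K}}.$$

## V. Conclusion

For single-channel networks with linear prices, the revenue that the MBS can guarantee against unbiased best-responding FUs is determined by the convex envelopes of their demands. No weak-interference condition is needed. For rate utilities with continuous powers, energy costs and non-binding caps, the guarantee equals the Stackelberg revenue, and a suitable optimal price also gives uniqueness and convergent gradient learning. Capping or quantizing these powers costs at most a factor of two. Energy efficiency with continuous powers costs a factor of order $\log^*\Gamma$ in the worst case. Theorem 1 also covers energy efficiency with several discrete levels, but the worst-case ratio for that case is not determined here.

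## Appendix A: Proof of Proposition 1

For (i), let the belief of FU $k$ be the conditional law of $J_k(\mathbf p)$ given $p_k$. The realized power is almost surely a best response to it, and (1) is the law of large numbers.

For (ii), convexity of the square gives

$$\mathbb E(\hat J_k^{t+1})^2\le(1-\rho_k)\mathbb E(\hat J_k^t)^2+\rho_k\mathbb E(M_k^t)^2.$$

So the estimates are bounded in $L^2$, and $\hat J_k^T/T\to0$ almost surely by the Borel–Cantelli lemma. The increment $\hat J_k^{t+1}-\hat J_k^t$ equals $\rho_k(J_k(\mathbf p^t)-\hat J_k^t)$ plus a martingale difference bounded in $L^2$. Summing over $t$ and applying the strong law for martingales gives (1). ∎

## Appendix B: Proof of Theorem 1

*Lower bound.* In an unbiased play, $p_k^t\ge d_k(\hat J_k^t)$ for $k\in S$. By Jensen's inequality,

$$\frac1T\sum_{t\le T}p_k^t\ge d_k\Bigl(\frac1T\sum_{t\le T}\hat J_k^t\Bigr).$$

By (1), the linearity of $J_k$ and the continuity of $d_k$, every limit point of the average power vectors lies in $C_S$. Hence

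$$G(\mathbf c,S)\ge\min_{\mathbf q\in C_S}\mathbf c\cdot\mathbf q.\tag{6}$$

By Lemma 1(i), step 3 of Algorithm 1 produces a plan with smaller support and strictly larger revenue. In particular the new plan is nonzero, so step 1 is run at most $K$ times. At termination, (6) shows that $G(\mathbf c,S)$ is at least the revenue of the initial plan. Starting from a best plan proves "$\ge$" in (2).

*Upper bound.* Fix $S$ and take $\mathbf q\in E_S\subset Z(\mathbf c)$. It suffices to construct an unbiased play whose average powers converge to $\mathbf q$.

For $k\in S$, let $A_k$ be the set of pairs $(J,p)$ such that $p$ is a best response to a belief with mean $J$. Let $H_k$ be its closed convex hull. The function $J\mapsto\min\{p:(J,p)\in H_k\}$ is convex and lower semicontinuous. It lies below $b_k$ and above every affine minorant of $b_k$, so it equals $d_k$. Thus $(J_k(\mathbf q),q_k)\in H_k$.

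This point is the limit of the running averages of a sequence in $A_k$. To see this, choose finite lists $L_1,L_2,\ldots$ of points of $A_k$ whose averages tend to it. Play the lists in turn. Repeat $L_i$ until the elapsed time exceeds $i$ times the sum of the length of $L_{i+1}$ and the norms of its entries. An unfinished list then contributes $o(1)$ to the running average.

Use such a sequence as $(\hat J_k^t,p_k^t)$ for each $k\in S$. The average powers tend to $\mathbf q$. The averages of $\hat J_k^t$ and of $J_k(\mathbf p^t)$ both tend to $J_k(\mathbf q)$, so (1) holds. ∎

## Appendix C: Proof of Theorem 2

*(i)* Apply Lemma 1(ii) with $f_k=\beta_k\circ J_k$. The set $E_S$ consists of the pure NEs for the admission set $S$, and every pure NE of the full game lies in $Z$.

*(ii)* We first find $\sigma>0$ and $J^*>0$, with $\beta(J^*)>0$, such that $\phi(J)=\beta(J)+\sigma J$ has a strict local maximum at $J^*$.

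There are $A<B<C$ with $\beta(A)\ge\beta(C)$ and with $\beta(B)$ strictly above the chord over $[A,C]$. If $\beta$ is nonincreasing, any violation of convexity provides them. Otherwise choose $A<B$ with $\beta(A)<\beta(B)$, and choose $C>B$ with $\beta(C)=0$.

Let $-\sigma_0\le0$ be the slope of the chord. For $\sigma$ near $\sigma_0$, all maximizers of $\phi$ on $[A,C]$ lie in the open subset of $(A,C)$ where $\beta$ is above the chord, and $\beta$ is positive there. Each maximizer is a subgradient of the convex function $\sigma\mapsto\max_{[A,C]}\phi$, so the maximizer is unique for almost every $\sigma$. Choose such a $\sigma$ slightly above $\sigma_0$.

Put $\beta_0=\beta(0)$ and choose $F$ with $\beta(F\beta_0)=0$. By the intermediate value theorem, $x=\beta(Fx)$ for some $x\in(0,\beta_0)$. Define the network by

$$J_1=0,\qquad J_2=Fp_3,\qquad J_3=Fp_2,\qquad J_4=gp_1+ap_2,$$

where $g\beta_0+ax=J^*$. Take $a>0$ so small that $g>0$ and that $\phi<\phi(J^*)$ at both $g\beta_0$ and $(g+a)\beta_0$. Multiplying an FU's utility and price by a common positive factor preserves its response, so we may take $\mathbf c=(M,\sigma a,\varepsilon,1)$.

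The full game has the NE $(\beta_0,x,x,\beta(J^*))$, which gives

$$V\ge M\beta_0+\phi(J^*)-\sigma g\beta_0 .$$

Every admission set has an NE with $p_2,p_3\in\{0,\beta_0\}$. If FU 1 is admitted, this NE earns at most $M\beta_0+\varepsilon\beta_0+\phi(J_4)-\sigma g\beta_0$, which is below $V$ for small $\varepsilon$. If FU 1 is excluded, the revenue is bounded independently of $M$, so it is below $V$ for large $M$.

*(iii)* Let $\mathbf y$ be a pure NE earning $V$. Put $f_k(\mathbf q)=y_k(1-J_k(\mathbf q)/J_k(\mathbf y))^+$, or $f_k=y_k$ if $J_k(\mathbf y)=0$. Then $f_k$ is convex, $f_k\le\beta_k\circ J_k$, and $\mathbf y/2\in Z$. Every pure NE for an admission set $S$ lies in $C_S$, so Lemma 1(ii) gives the bound.

For optimality, take two FUs with unit prices, $J_1=p_2$ and $J_2=p_1$. Let $\beta_1$ equal $1$ on $[0,1]$, fall linearly to $0$ at $1+\varepsilon$, and stay at $0$. Let $\beta_2(J)=1+\varepsilon(1-J)^+$. These responses arise from $\psi_k=p-(p-\beta_k(J))^2$ on $[0,2]$. Both $(1,1)$ and $(0,1+\varepsilon)$ are NEs, and a single admitted FU pays at most $1+\varepsilon$. ∎

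## Appendix D: Proof of Theorem 3

Here $m_k=W_k/(p+n_k+J)-e_k$. The cap never binds, and

$$\beta_k(J)=\Bigl(\frac{W_k}{c_k+e_k}-n_k-J\Bigr)^+ .$$

Since $m_k$ is convex in $J$, the best response to a belief with mean $J$ is at least $\beta_k(J)$. As $\beta_k$ is convex, $d_k=b_k=\beta_k$.

Write $v_k(\mathbf p)=m_k(p_k,J_k(\mathbf p))$. Let $\mathbf p^0$ attain $U$, and set $c_k=v_k(\mathbf p^0)^+$. Zeroing the coordinates of $\mathbf p^0$ with $c_k=0$ cannot increase any interference, so it gives a plan with revenue $U$. Lemma 1(ii) provides a best plan $\mathbf p^*$, with support $S$, that is the only pure NE of $(\mathbf c,S)$. By (6), Lemma 1(ii) and Lemma 2,

$$G(\mathbf c,S)\ge\mathbf c\cdot\mathbf p^*\ge U\ge R_{\rm SE}\ge G(\mathbf c,S).$$

This proves (i).

Let $R(\mathbf p)=\sum_kp_kv_k(\mathbf p)$, so that $R\le U$ on $\mathcal P$. For $k\in S$ the power $p_k^*$ is interior, so $v_k(\mathbf p^*)=c_k$. Hence $R(\mathbf p^*)=U$, and the partial derivatives of $R$ in the coordinates of $S$ vanish at $\mathbf p^*$. For $\mathbf q\in\mathcal P$ supported in $S$, this reads

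$$\mathbf c\cdot(\mathbf q-\mathbf p^*)+\sum_{k\in S}p_k^*\nabla v_k(\mathbf p^*)\cdot(\mathbf q-\mathbf p^*)=0 .$$

Each $v_k$ is convex, so

$$D_k(\mathbf q):=v_k(\mathbf q)-v_k(\mathbf p^*)-\nabla v_k(\mathbf p^*)\cdot(\mathbf q-\mathbf p^*)\ge0.$$

Expanding and using the preceding identity gives

$$\sum_{k\in S}\bigl(v_k(\mathbf q)-c_k\bigr)(q_k-p_k^*)=R(\mathbf q)-U-\sum_{k\in S}p_k^*D_k(\mathbf q)\le0.\tag{7}$$

Equality forces $D_k(\mathbf q)=0$ for all $k\in S$. Since $v_k$ is a strictly convex function of $q_k+J_k(\mathbf q)$, this implies $v_k(\mathbf q)=c_k$. Then $\mathbf q$ is a pure NE, so $\mathbf q=\mathbf p^*$. Thus (7) is strict for $\mathbf q\ne\mathbf p^*$.

In a correlated equilibrium no FU gains by moving slightly toward $p_k^*$. Each summand on the left of (7) therefore has nonnegative expectation. Hence $\mathbf q=\mathbf p^*$ almost surely, which proves (ii).

For (iii), let $-\Phi(\mathbf q)$ denote the left side of (7). Projections are nonexpansive and the $v_k$ are bounded, so

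$$\|\mathbf p^{t+1}-\mathbf p^*\|^2\le\|\mathbf p^t-\mathbf p^*\|^2-2\alpha_t\Phi(\mathbf p^t)+O(\alpha_t^2).$$

Thus the distance converges and $\sum_t\alpha_t\Phi(\mathbf p^t)<\infty$. If the limit were positive, compactness would eventually bound $\Phi(\mathbf p^t)$ away from zero, contradicting $\sum\alpha_t=\infty$. ∎

## Appendix E: Proof of Proposition 2

Take $p_a=1$, and express $r_j=p_jm_j$ through the power and the SINR:

$$r_j(p,\gamma)=\frac{W_j}{1+p}\Bigl[\frac\gamma{1+\gamma}-\frac{p}{1+p}\log(1+\gamma)\Bigr].$$

Its derivatives are

$$\frac{\partial r_j}{\partial\gamma}=\frac{W_j(1-p\gamma)}{(1+p)^2(1+\gamma)^2},\qquad \frac{\partial r_j}{\partial p}=-\frac{r_j}{1+p}-\frac{W_j\log(1+\gamma)}{(1+p)^3}.$$

At a pure NE each active FU pays $0\le c_jp_j\le r_j$. The active powers solve $\mathbf p=\operatorname{diag}(\boldsymbol\gamma)(\mathbf n+\mathbf F\mathbf p)$, where $\mathbf F$ contains the normalized cross gains. Since $\mathbf n>0$, the matrix $\operatorname{diag}(\boldsymbol\gamma)\mathbf F$ has spectral radius below one.

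Suppose $p_k\gamma_k\ge1$, and lower $\gamma_k$ slightly with the other SINRs fixed. By the Neumann series, no power rises and $p_k$ falls at a positive rate. The derivatives above show that no $r_j$ falls and that $r_k$ rises. With the inactive FUs excluded, the new profile is an NE at the prices $r_j/p_j\ge0$, and it earns strictly more. ∎

## Appendix F: Proof of the Guarantee in Theorem 5

Take $p_a=1$ and $\ell=\log^*\Gamma$. Let $\mathbf p$ attain $U$, and define

$$x_k=\frac{p_k}{(1+p_k)^2}\le\min\{p_k,\tfrac14\},\qquad T_k=p_k+n_k+J_k(\mathbf p),\qquad \sigma_k=\max\{1,x_k/n_k\}.$$

By (3), $U\le\sum_kW_kx_k/T_k$. Each $\sigma_k$ lies in one of the intervals $[a_i,a_{i+1}]$ with $0\le i<\ell$. So there are $a\ge1$ and a set $\mathcal A$ of FUs such that

$$a\le\sigma_k\le e^a\ \text{ on }\mathcal A,\qquad \sum_{k\in\mathcal A}\frac{W_kx_k}{T_k}\ge\frac U\ell .$$

For $k\in\mathcal A$ set

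$$y_k=\frac{x_k}a,\qquad c_k=\frac{aW_k}{5T_k},\qquad \bar J_k=\frac{T_k-x_k}a,$$

and set $y_k=c_k=0$ elsewhere. Then $\bar J_k>0$ and $\bar J_k\ge J_k(\mathbf p)/a\ge J_k(\mathbf y)$. Moreover $T_k\ge\sigma_kn_k\ge an_k$, so

$$y_k+n_k+\bar J_k\le2T_k/a.\tag{8}$$

For $s\le y_k$ and every $I\ge n_k$,

$$\eta(s,I)\ge1-y_k\log(1+y_k/n_k)\ge1-\frac{\log(1+e^a)}{4a}\ge1-\frac{\log(1+e)}4>\frac23 .$$

Since $(1+s)^2\le25/16$, equation (3) yields

$$m_k(s,J)\ge\frac{32}{75}\cdot\frac{W_k}{y_k+n_k+J}\qquad\text{for all }J\ge0 .$$

The right side is convex and decreasing in $J$. Consider a belief with mean at most $\bar J_k$. By Jensen's inequality and (8), the expected marginal value on $[0,y_k]$ is at least $16aW_k/(75T_k)>c_k$. Hence $b_k\ge y_k$ on $[0,\bar J_k]$. Lemmas 3 and 2 now give

$$R_{\rm G}\ge\frac12\sum_{k\in\mathcal A}c_ky_k=\frac1{10}\sum_{k\in\mathcal A}\frac{W_kx_k}{T_k}\ge\frac{R_{\rm SE}}{10\,\ell}.\qquad∎$$
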